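# When Task Decomposition Saves Samples: Scoring Rules, Hellinger Continuity, and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

How many training prompts does a team of specialized agents save over one agent of the same total capacity? Existing comparisons divide one upper bound by another, and show a saving only when the reward is close to a sum of local rewards. We determine the minimax saving when the reward is a function $\varphi$ of the weighted average of the subtask scores, for finite policy classes under conditional-value access. Let $\lambda$ be the average fraction of the task that a parameter can influence, and let $\omega_\varphi$ be the Hellinger modulus of continuity of $\varphi$. For nondecreasing $\varphi$ with range $1$, balanced architectures, and small target regret, the ratio of multi-agent to single-agent sample complexity is $\Theta(\omega_\varphi(\sqrt\lambda)^2)$. Thus $K$ independent agents save a factor of order $K$ under every Hellinger-Lipschitz rule of this kind, even one far from additive, and only a constant under a pass/fail rule. For arbitrary architectures and nonconstant $\varphi$, given at least as many prompts as parameter bits, the regret ratio tends to zero if and only if $\varphi$ is continuous and $\lambda\to0$. The upper bounds rest on a new dimension-free inequality for the Gaussian complexity of the square root of an average.

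## 1 Introduction

When is it statistically cheaper to train several specialized agents than to train one? Su & Wu (2026) and Anonymous (2027) study this question for sequential LLM policies. Suppose $K$ agents act independently, split the parameters evenly, and receive the average of their local rewards. Their sufficient prompt budget is then about $1/K$ of the single-agent budget. If the true reward differs from that average by $\alpha$, the guarantee applies only to accuracies $\varepsilon>2\alpha$. Anonymous (2027) stresses that these comparisons do not order the minimal sample complexities.

**Tasks are rarely graded by the mean.** A program must pass all its tests, an examination has a pass mark, and a rubric gives nonlinear partial credit. Each applies a *scoring rule* $\varphi$ to the average subtask score. Typically $\alpha$ is then a constant, and the existing guarantees show no saving at high accuracy. The distinction already appears in the GSM8K study of Anonymous (2027), which trains on average correctness and reports both-correct accuracy. We ask: **which scoring rules preserve the benefit of decomposition, and how much of it?**

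**Why standard tools do not settle this.** The scalar contraction inequality covers Lipschitz rules, but gives nothing for thresholds and is not sharp for steep rules such as $a^m$. Vector contraction inequalities lose a factor $\sqrt K$ in regret, which is the whole effect under study. Concentration of the reward is not a sufficient explanation either (Proposition 3.4).

**Contribution.** All results concern finite policy classes, with total capacity $D$ bits and $n$ prompts.

- **A minimax law.** For every nondecreasing rule, every balanced architecture, and $n\ge D$, the minimax regret is of order $\omega_\varphi(\sqrt\lambda)\sqrt{D/n}$, with no logarithmic gap (Theorem 3.1). The ratio of minimal sample complexities follows (Corollary 3.1).
- **A criterion for every architecture and rule.** For $n\ge D$ and nonconstant $\varphi$, decomposition gives an unbounded advantage exactly when $\varphi$ is continuous and the average influence $\lambda$ vanishes (Theorem 3.2). This needs neither monotonicity nor balance.
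- **A square-root contraction inequality.** The square root of an average of $K$ bounded finite classes obeys, up to a universal constant, the Gaussian complexity bound for a single class (Theorem 3.3).
- **Limits and extensions.** A monotone submodular reward on which each agent has influence at most $2/K$ can give no saving (Proposition 3.4). For independent agents with observed local scores and a covering behavior policy, the upper bound holds with actual rollouts (Corollary 3.2).

**Scope and limitations.** We compare worst cases over classes of equal total capacity. As in Anonymous (2027), the learner returns a member of its class and is compared with the best member. We count prompts and do not address computation.

## 2 Preliminaries and Problem Formulation

### 2.1 Single- and Multi-Agent Policies

There are $M$ trainable *modules*. Module $b$ has a parameter $\theta_b\in\Theta_b$, where $|\Theta_b|\le2^{d_b}$ and $d_b\ge1$ is an integer. Put $\Theta=\prod_b\Theta_b$ and $D=\sum_bd_b$.

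A response to a prompt $x\sim\mathbb D$ is produced in $K$ *stages*, which form a directed acyclic graph. Each stage uses at least one module, and each module is used by some stage. Stage $j$ samples a segment from a finite set. Its policy depends on $x$, its parents' segments, and the parameters of its modules. It earns a score $r_j\in[0,1]$, a function of $x$, its own segment, and its parents' segments.

Stages have weights $w_j>0$ that sum to one. An *architecture* $\mathcal A$ consists of the graph, the assignment of modules, the capacities $d_b$, and the weights. Let $A_j$ be the set of modules used by $j$ or its ancestors, and let $D_j=\sum_{b\in A_j}d_b$.

**Definition 1 (Influence and balance).** The influence of module $b$ and the average influence are
$$\lambda_b=\sum_{j:\,b\in A_j}w_j,\qquad \lambda=\frac1D\sum_bd_b\lambda_b .$$
Thus $\sum_jw_jD_j=\lambda D\ge1$. The architecture is *$\kappa$-balanced* if $\lambda_b\le\kappa\lambda$ for all $b$ and $D_j\le\kappa\lambda D$ for all $j$.

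The *single agent* $\mathcal S$ has one module of capacity $D$, used by all stages. It has $\lambda=\kappa=1$. With one module per stage, equal capacities, and equal weights:

- $K$ independent agents have $\lambda=1/K$ and $\kappa=1$.
- A fully dependent chain has $\lambda_b=(K-b+1)/K$, the propagation weights of Anonymous (2027). Here $\lambda>1/2$ and $\kappa=2$ suffices.
- A system of $m$ parallel chains of equal length has $\lambda\asymp1/m$, and $\kappa=2$ suffices.

### 2.2 Scoring Rules

For a Borel function $\varphi:[0,1]\to[0,1]$, the reward is
$$R=\varphi(a),\qquad a=\sum_jw_jr_j .$$

**Definition 2 (Hellinger modulus).** For $\rho>0$,
$$\omega_\varphi(\rho)=\sup\big\{|\varphi(u)-\varphi(v)|:\ |\arcsin\sqrt u-\arcsin\sqrt v|\le\rho\big\}.$$

The distance used here is within constant factors of the Hellinger distance between Bernoulli laws with means $u$ and $v$. A window of size $\rho$ has length about $\rho$ in the middle of $[0,1]$ and about $\rho^2$ at the ends. The modulus is nondecreasing and subadditive, and it tends to zero at zero exactly when $\varphi$ is continuous. Write $\Delta=\sup\varphi-\inf\varphi=\omega_\varphi(\pi/2)$.

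### 2.3 Minimax Sample Complexity

Let $f_\theta(x)=\mathbb E_\theta[R\mid x]$ and $J(\theta)=\mathbb E_{x\sim\mathbb D}f_\theta(x)$. A learner receives $n$ independent prompts and returns a possibly random $\widehat\theta\in\Theta$. It knows the policies and score functions, so it can evaluate every conditional value $f_\theta(x)$. The *empirical maximizer* maximizes $\widehat J_n(\theta)=n^{-1}\sum_tf_\theta(x_t)$. Define
$$\mathrm{Reg}_n(\mathcal A,\varphi)=\sup_{\text{policies, scores}}\ \inf_{\widehat\theta}\ \sup_{\mathbb D}\ \mathbb E\Big[\max_\theta J(\theta)-J(\widehat\theta)\Big].$$
Let $N_{\mathcal A}(\varepsilon)$ be the least $n$ with $\mathrm{Reg}_n\le\varepsilon$. The letters $c,C$ denote positive universal constants.

## 3 Main Results

We state the minimax law and its consequences first, then the inequality behind the upper bound, then the limits of the law. Complete proofs are in the Appendix.

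### 3.1 Minimax Regret for Single- and Multi-Agent Learning

**Theorem 3.1 (Minimax regret).** *Let $\rho_n=\sqrt{\lambda\max\{1,D/n\}}$.*

*(a) For every architecture, every $\varphi$, and every $n\ge1$, the empirical maximizer has expected regret at most*
$$C\,\omega_\varphi(\rho_n)\min\{1,\sqrt{D/n}\}.$$

*(b) If $\varphi$ is nondecreasing, $\mathcal A$ is $\kappa$-balanced, and $n\ge D$, then*
$$\frac c{\kappa^2}\,\omega_\varphi(\sqrt\lambda)\sqrt{\frac Dn}\ \le\ \mathrm{Reg}_n(\mathcal A,\varphi)\ \le\ C\,\omega_\varphi(\sqrt\lambda)\sqrt{\frac Dn}.$$

*(c) If $\varphi$ is nondecreasing, $\mathcal A$ is $\kappa$-balanced, and $n<D$, then $\mathrm{Reg}_n\ge c\kappa^{-1/2}\omega^\circ$. Here $\omega^\circ$ is defined like $\omega_\varphi(\rho_n)$, with $u,v$ restricted to $[1024\kappa^2\rho_n^2,\ 1-1024\kappa^2\rho_n^2]$. It is zero if this interval is empty.*

The lower bounds hold for each given architecture, using deterministic agents that emit one bit. By subadditivity, the bound in (a) is at most $2C\omega_\varphi(\sqrt{\lambda D/n})$. For independent agents with $d$ bits each, this is $2C\omega_\varphi(\sqrt{d/n})$. Hence, under any continuous rule, the number of prompts needed for a fixed accuracy stays bounded as agents are added.

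### 3.2 Relative Sample Efficiency

**Corollary 3.1 (Ratio of minimal sample complexities).** *Let $\varphi$ be nondecreasing and nonconstant, and let $\mathcal A$ be $\kappa$-balanced. For $0<\varepsilon\le c\kappa^{-2}\omega_\varphi(\sqrt\lambda)$, up to factors depending only on $\kappa$,*
$$N_{\mathcal A}(\varepsilon)\asymp\omega_\varphi(\sqrt\lambda)^2\frac D{\varepsilon^2},\qquad \frac{N_{\mathcal A}(\varepsilon)}{N_{\mathcal S}(\varepsilon)}\asymp\left(\frac{\omega_\varphi(\sqrt\lambda)}\Delta\right)^2 .$$

A fully dependent chain therefore has ratio $\Theta(1)$ under every such rule. For independent agents the ratio varies widely with the rule.

**Table 1:** The ratio $N_{\mathcal A}/N_{\mathcal S}$ for $K$ independent agents, up to constants.

| Scoring rule $\varphi(a)$ | Ratio |
|---|---|
| $a$, $a^2$, or $\sqrt a$ | $1/K$ |
| $a^\gamma$, for fixed $0<\gamma<1/2$ | $K^{-2\gamma}$ |
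| $a^m$ or $1-(1-a)^m$, for $m\ge1$ | $\min\{1,m/K\}$ |
| Ramp from $0$ to $1$ of width $\tau\le1/2$, centered at $1/2$ | $\min\{1,1/(\tau^2K)\}$ |
| $\mathbf 1\{a\ge u\}$ for $0<u\le1$, including majority and all-correct | $1$ |

Dropping monotonicity and balance, we can still say exactly when the advantage is unbounded.

**Theorem 3.2 (When decomposition helps).** *Fix any nonconstant $\varphi$. Let $(\mathcal A_k)$ be any sequence of architectures. Let $\mathcal S_k$ be the single agent with the same total capacity as $\mathcal A_k$, and let $n_k$ be at least that capacity. Then*
$$\frac{\mathrm{Reg}_{n_k}(\mathcal A_k,\varphi)}{\mathrm{Reg}_{n_k}(\mathcal S_k,\varphi)}\to0\quad\Longleftrightarrow\quad \varphi\text{ is continuous and }\lambda(\mathcal A_k)\to0 .$$

**Alignment is not necessary.** Take $\varphi(a)=a^2$ with an even number of equally weighted binary scores. Any additive reward, averaged over permutations of the scores, is affine in $a$. Comparing $a=0,\tfrac12,1$ shows that it differs from $\varphi$ by at least $1/8$ somewhere. The alignment guarantee of Anonymous (2027, Theorem 3.6) thus requires $\varepsilon>1/4$. Yet this rule gives the full $K$-fold saving.

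Small misalignment also creates no accuracy floor when the learner maximizes the true reward. If $|\varphi(a)-a|\le\alpha$, then $\omega_\varphi(\rho)\le\rho+2\alpha$. The regret is therefore $O(\sqrt{\lambda D/n}+\alpha\sqrt{D/n})$.

### 3.3 A Square-Root Contraction Inequality

**Theorem 3.3.** *Let $\Theta$ be finite and let $w$ be a probability vector. For each $j$, let $r_j:\Theta\to[0,1]^n$ take at most $2^{D_j}$ values. Put $a(\theta)=\sum_jw_jr_j(\theta)$. For independent standard Gaussians $g_t$,*
$$\mathbb E\max_{\theta}\sum_{t=1}^ng_t\sqrt{a_t(\theta)}\ \le\ 13\sqrt{n\sum_jw_jD_j}.$$

For example, take $K$ classes of $2^d$ functions with values in $[-1,1]$, and consider the root mean square $(K^{-1}\sum_jf_j^2)^{1/2}$. Theorem 3.3 bounds its complexity by $13\sqrt{nd}$. A union bound and the inequality of Maurer (2016) each give an extra factor $\sqrt K$. Scalar contraction after truncating the square root gives an extra $K^{1/4}$.

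The proof samples stages at random until one succeeds. Stopping near time $2^k$ detects averages of size $2^{-k}$. Each dyadic time range receives its own Gaussian noise, and the information used by all ranges telescopes to the entropy of a single stage. For rules that are constant on fixed neighborhoods of both endpoints, scalar contraction would suffice in Theorem 3.1(a). Theorem 3.3 supplies the correct behavior near the endpoints.

### 3.4 Beyond Averages and Conditional Values

One might expect a saving whenever no agent can move the reward much. That is false.

**Proposition 3.4 (Small influence is not enough).** *For every sufficiently large $K$ there is a nondecreasing submodular $g:\{0,1\}^K\to[0,1]$ that changes by at most $2/K$ when one coordinate changes, with the following property. For $K$ independent agents with $d$ bits each, binary scores, and reward $g(r_1,\dots,r_K)$, the minimax regret is at least $c\sqrt{Kd/n}$ for all $n\ge Kd$.*

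This is the single-agent rate. The restriction to rewards that depend on the average is therefore substantive. Conditional-value access, by contrast, can be removed for independent agents.

**Corollary 3.2 (Rollouts).** *Suppose the graph has no edges and each stage has one private module. Suppose behavior policies $\mu_j$ satisfy $\pi_{\theta_j}(y\mid x)\le C_{\rm cov}\,\mu_j(y\mid x)$ for all $j,\theta_j,x,y$, and each rollout reveals all $K$ scores. For $\varepsilon\in(0,1)$, a learner using $\lceil C_{\rm cov}\ln(K/\varepsilon)\rceil$ rollouts per prompt attains the bound of Theorem 3.1(a) plus $2\varepsilon$, without knowing the score functions.*

**Relation to Lipschitz parameterizations.** Anonymous (2027) assumes that agent $b$ has $k_b$ real parameters in a ball of radius $B_b$, with sequence-level Lipschitz constant $L_b$. Its Appendix E.3 gives a product net that approximates every conditional value within $\varepsilon$. Theorem 3.1(a) applies to that net with $d_b=\lceil k_b\log_2(1+2KL_bB_b/\varepsilon)\rceil$, at additional regret $\varepsilon$.

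Conversely, the unit ball of $\mathbb R^d$ contains $2^d$ points at mutual distance at least $1/2$. Our lower-bound instances thus satisfy those assumptions with radius $1$ and token-level Lipschitz constant $4$. We do not claim that the logarithm from the net is necessary.

## 4 Related Work

Table 2 lists the closest results. Our model and the question come from Su & Wu (2026) and Anonymous (2027). Fortuna & Bertalanic (2026) also organize multi-agent scaling by the rule that combines contributions, but study team performance and not training samples.

**Table 2:** Closest comparisons. The models and performance criteria differ.

| Work | Reward or aggregate | Result |
|---|---|---|
| Su & Wu (2026); Anonymous (2027) | Additive, up to error $\alpha$ | Sufficient budgets |
| More et al. (2026) | All-correct loss on a direct sum | Rate $\sqrt{K/n}$ for a specific class |
| Maurer (2016); Foster & Rakhlin (2019); Attias & Kontorovich (2021) | Lipschitz aggregates of $K$ classes | Complexity bounds that grow with $K$ |
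| Schapire et al. (1998); Koltchinskii & Panchenko (2002); Larsen & Schalburg (2025) | Margin losses of votes | Generalization bounds |
| This paper | Any nondecreasing function of the average; balanced architectures | Minimax regret for $n\ge D$ |

The example of More et al. (2026), which addresses a question of Hanneke et al. (2024), anticipates the all-correct entry of Table 1. The ramp entry parallels margin bounds, and sampling random members of an average goes back in that setting to Schapire et al. (1998). The Hellinger modulus is the quantity that Donoho & Liu (1991) use for the different problem of estimating a functional.

Our proofs borrow three further ideas. Bounding a maximum by mutual information follows Russo & Zou (2016), and Asadi et al. (2018) do so across scales. The telescoping of normalized entropies uses the inequality of Han (1978), in the manner of converses for multilevel diversity coding (Roche et al., 1997). The lower bounds use hypercubes of hidden signs, as in Assouad (1983).

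## 5 Concluding Discussion

For rewards that depend on the average subtask score, continuity of the scoring rule and small average influence together determine whether decomposition gives an unbounded worst-case advantage. For monotone rules and balanced architectures, the Hellinger modulus at scale $\sqrt\lambda$ gives the size of that advantage. Distance from an additive reward does not determine it.

**Limitations and Future Work.** The matching lower bound requires monotonicity, balance, and $n\ge D$. For $n<D$ it omits a layer near the endpoints. Sharp rates remain open for nonmonotone rules and for unbalanced systems, such as a shared trunk with many small heads. Proposition 3.4 shows that a characterization for arbitrary team rewards must use more than influence and submodularity.

## A Proof of the Square-Root Inequality

We use two standard facts (Boucheron et al., 2013). Entropy $\mathsf H$ and mutual information $\mathsf I$ are in nats.

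- *Sudakov–Fernique.* If centered Gaussian processes on a finite set satisfy $\mathbb E(X_s-X_t)^2\le\mathbb E(Y_s-Y_t)^2$ for all $s,t$, then $\mathbb E\max X\le\mathbb E\max Y$.
- *Gaussian mean bound.* A law $\nu$ on $\mathbb R^n$ with mean $m$ satisfies $\|m\|^2\le2\,\mathrm{KL}(\nu\,\|\,\mathcal N(0,I))$.

### A.1 Comparison with first-success probabilities

Let $p_k(a)$ be the probability that the first success in independent Bernoulli$(a)$ trials occurs at a time in $(2^{k-1},2^k]$. Thus $p_0(a)=a$, and $p_k(a)=(1-a)^m-(1-a)^{2m}$ with $m=2^{k-1}$ for $k\ge1$.

**Lemma A.1.** *For $0\le b<a\le1$ there is $k\ge0$ with*
$$\sqrt a-\sqrt b\le\tfrac{32}3\,2^{-k/2}\big(p_k(a)-p_k(b)\big).$$

*Proof.* If $a>1/4$, take $k=0$ and use $a-b\ge(\sqrt a-\sqrt b)/2$.

Otherwise choose $k\ge1$ with $1/(8a)<m\le1/(4a)$. For $x\in[0,a]$ we have $(1-x)^m\ge3/4$, so
$$p_k'(x)=m(1-x)^{m-1}\big(2(1-x)^m-1\big)\ge3m/8 .$$
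Therefore
$$2^{-k/2}\big(p_k(a)-p_k(b)\big)\ge\frac38\sqrt{\frac m2}\,(a-b)\ge\frac3{32}\,\frac{a-b}{\sqrt a}\ge\frac3{32}\big(\sqrt a-\sqrt b\big).\qquad\square$$

### A.2 Proof of Theorem 3.3

**Step 1: separate noise for each scale.** The numbers $a_t(\theta)$ form a finite set, so Lemma A.1 needs only $k\le L$ for some finite $L$. Let $G=(G_0,\dots,G_L)$ consist of independent standard Gaussian vectors in $\mathbb R^n$. By Lemma A.1 and Sudakov–Fernique,
$$\mathbb E\max_\theta\sum_tg_t\sqrt{a_t(\theta)}\le\frac{32}3\,Q,\qquad Q=\mathbb E\max_\theta\sum_{k=0}^L2^{-k/2}\big\langle G_k,p_k(a(\theta))\big\rangle, \tag{A.1}$$
where $p_k$ acts coordinatewise. Let $\theta^*=\theta^*(G)$ attain the maximum in $Q$.

**Step 2: sample the stages.** Independently of $G$, draw independent pairs $V_l=(I_l,U_l)$ for $l\le2^{L+1}$. Here $I_l\sim w$, and $U_l$ is uniform on $[0,1]$ and independent of $I_l$. Write $V$ for the whole sequence, and put $X_l=r_{I_l}(\theta^*)\in[0,1]^n$. Define
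$$\tau_t=\min\{l:U_l\le X_{l,t}\},\qquad Z_{k,t}=\mathbf 1\{2^{k-1}<\tau_t\le2^k\},$$
with $\min\emptyset=\infty$. Three properties follow.

- $\mathbb E[Z_k\mid G]=p_k(a(\theta^*))$.
- $Z_k$ is a function of $V$ and $X_{\le2^k}$.
- $\sum_k\|Z_k\|^2\le n$, since the time ranges are disjoint.

Put $M_k=\mathbb E[G_k\mid V,X_{\le2^k}]$ and $\iota_k=\mathsf I(G_k;X_{\le2^k}\mid V)$. Since $G_k$ is independent of $V$, the Gaussian mean bound gives $\mathbb E\|M_k\|^2\le2\iota_k$. By Cauchy–Schwarz,
$$Q=\sum_k2^{-k/2}\,\mathbb E\langle M_k,Z_k\rangle\le\sqrt{2n\sum_k2^{-k}\iota_k}. \tag{A.2}$$

**Step 3: telescope the information.** Each $X_l$ takes finitely many values. Define
$$e_k(s)=\frac1s\,\mathsf H\big(X_{\le s}\mid V,G_0,\dots,G_{k-1}\big).$$
Given $G$, the pairs $(V_l,X_l)$ are independent and identically distributed. The blocks $X_1,\dots,X_s$ and $X_{s+1},\dots,X_{2s}$ therefore have equal conditional entropy given $(V,G_{<k})$. Subadditivity gives $e_k(2s)\le e_k(s)$.

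Now take $s=2^k$. Since $G_k$ is independent of $(V,G_{<k})$,
$$\iota_k\le\mathsf I(G_k;X_{\le s},G_{<k}\mid V)=\mathsf I(G_k;X_{\le s}\mid V,G_{<k})=s\big(e_k(s)-e_{k+1}(s)\big).$$
Hence $2^{-k}\iota_k\le e_k(2^k)-e_{k+1}(2^{k+1})$. Summing over $k$,
$$\sum_k2^{-k}\iota_k\le e_0(1)\le\mathsf H(X_1\mid I_1)\le\ln2\sum_jw_jD_j .$$
Combine this with (A.1) and (A.2), and note that $\frac{32}3\sqrt{2\ln2}<13$. $\square$

## B Proofs of the Upper Bounds

### B.1 Proof of Theorem 3.1(a)

Write $\rho=\rho_n$ and $\omega=\omega_\varphi(\rho)$. If $\rho>1$, then $n<D$ and the regret is at most $\Delta\le2\omega$. Assume from now on that $\rho\le1$.

**Reduction to Gaussian complexity.** Generate each segment by inverse-transform sampling from its own uniform variable. Let $z$ consist of the prompt and these variables. The realized score $r_j(z;\theta)$ then depends on $\theta$ only through the modules in $A_j$.

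For a fixed optimal parameter, $\widehat J_n$ is unbiased. The expected regret is therefore at most $\mathbb E\max_\theta(\widehat J_n(\theta)-J(\theta))$. By Jensen's inequality, replacing conditional values by realized rewards only increases this quantity. Symmetrization and the comparison of Rademacher with Gaussian averages bound it by
$$\frac{\sqrt{2\pi}}n\,\mathbb E_{z_{1:n}}W(\varphi),\qquad W(f)=\mathbb E_g\max_\theta\sum_tg_tf(a_t(\theta)), \tag{B.1}$$
where $a_t(\theta)=\sum_jw_jr_j(z_t;\theta)$. Fix $z_{1:n}$. The vector $(r_j(z_t;\theta))_{t\le n}$ takes at most $2^{D_j}$ values.

**Splitting the rule.** Divide $[0,\pi/2]$ into equal cells with length in $[\rho/2,\rho]$. Interpolate $t\mapsto\varphi(\sin^2t)$ linearly between the grid points. This writes $\varphi=\varphi_1+\varphi_2$, where $|\varphi_2|\le\omega$ and $\varphi_1$ is $(2\omega/\rho)$-Lipschitz in the variable $\arcsin\sqrt a$. We have $W(\varphi)\le W(\varphi_1)+W(\varphi_2)$.

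On a quarter circle, arc length is at most $\sqrt2$ times chord length. Hence
$$|\varphi_1(u)-\varphi_1(v)|^2\le\frac{8\omega^2}{\rho^2}\Big[(\sqrt u-\sqrt v)^2+(\sqrt{1-u}-\sqrt{1-v})^2\Big].$$
Apply Sudakov–Fernique, and then Theorem 3.3 to the scores $r_j$ and $1-r_j$. This gives
$$W(\varphi_1)\le\frac{\sqrt8\,\omega}\rho\cdot26\sqrt{n\lambda D}.$$
Since $|\Theta|\le2^D$, the Gaussian maximal inequality and the trivial bound give
$$W(\varphi_2)\le\omega\min\{n,\sqrt{2nD\ln2}\}.$$
Finally, $\sqrt{\lambda D/n}\,/\rho=\min\{1,\sqrt{D/n}\}$. Substituting in (B.1) proves (a), and with it the upper bound in (b). $\square$

### B.2 Proof of Corollary 3.2

On each prompt, draw $T=\lceil C_{\rm cov}\ln(K/\varepsilon)\rceil$ rollouts from $\bigotimes_j\mu_j$. Attach an independent uniform variable to every sampled segment. For each $j$ and $\theta_j$, accept the first segment $y$ of stage $j$ whose uniform variable is at most $\pi_{\theta_j}(y\mid x)/(C_{\rm cov}\mu_j(y\mid x))$. Let $\tilde r_j$ be its observed score, or zero if no segment is accepted.

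This is rejection sampling. Given the prompt, an accepted segment has law $\pi_{\theta_j}$, different stages are independent, and each stage fails with probability at most $e^{-T/C_{\rm cov}}$. Thus $\mathbb E\varphi(\sum_jw_j\tilde r_j)$ is within $\varepsilon$ of $J(\theta)$ for every $\theta$.

The score $\tilde r_j$ depends on $\theta$ only through $\theta_j$. Appendix B.1 therefore applies to the maximizer of the simulated rewards, with $z$ comprising the prompt, the rollouts, and the uniform variables. Transferring the guarantee to $J$ costs $2\varepsilon$. $\square$

## C Proofs of the Lower Bounds

Throughout, take $\Theta=\{\pm1\}^D$, with $d_b$ coordinates in module $b$. Let $S_j$ be the set of coordinates of the modules in $A_j$, so $|S_j|=D_j$. Give coordinate $i$ the influence $\lambda_i$ of its module. Then $\sum_i\lambda_i=\lambda D$.

Suppose each $z_i\in\{0,1\}$ is a function of the prompt and $\theta_i$. Let each stage emit the OR of its parents' bits and of the $z_i$ in its own modules. Stage $j$ then emits $\max_{i\in S_j}z_i$.

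We repeatedly use one testing bound. Two $\pm1$ variables with means $\delta$ and $-\delta$ have KL divergence at most $2.2\delta^2$ when $\delta\le1/2$. Suppose a hidden sign is observed through such a variable $N$ times in expectation, at times independent of the sign. By Pinsker's inequality, the two laws of the data satisfy
$$\mathrm{TV}\le\delta\sqrt{1.1N},\qquad\text{so }\mathrm{TV}\le1/2\text{ if }N\delta^2\le1/5. \tag{C.1}$$

### C.1 From regret to increments of a curve

Let $\varphi$ be nondecreasing, and put $\varphi^*(a)=1-\varphi(1-a)$. Fix an offset $o\in[0,1/2]$ and define
$$Y(z)=\sum_jw_j\max_{i\in S_j}z_i,\qquad P(p)=\mathbb E\,\varphi\big(o+Y(Z)/2\big),$$
where $Z$ has independent Bernoulli$(p)$ coordinates. Write
$$\mathcal R=\min\{\mathrm{Reg}_n(\mathcal A,\varphi),\ \mathrm{Reg}_n(\mathcal A,\varphi^*)\}.$$

**Lemma C.1.** *If $0<p\le1/4$ and $0<h\le\frac18\min\{p,\sqrt{p/n}\}$, then $\mathcal R\ge P(p+h)-P(p)$.*

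*Proof.* Draw $\sigma$ uniformly from $\{\pm1\}^D$. A prompt $x\in\{-1,0,1\}^D$ has independent coordinates. Coordinate $x_i$ equals $\sigma_i$ with probability $q(1+\delta)/2$, equals $-\sigma_i$ with probability $q(1-\delta)/2$, and is zero otherwise.

We will take $q=2(p-h)$ or $q=2(p+2h)$, and $\delta=4h/q$. In both cases $q\le1$, $\delta\le1/2$, and $nq\delta^2\le1/7$.

The posterior of $\sigma$ is a product measure. Its means $\mu_i$ are independent across $i$, since $\mu_i$ depends only on column $i$ of the data. Moreover, $\mathbb E|\mu_i|$ is the total variation distance between the two laws of that column. By (C.1), $\mathbb E|\mu_i|\le1/2$.

*The rule $\varphi$.* Take $q=2(p-h)$ and $z_i=\mathbf 1\{x_i=\theta_i\}$. Give stage $j$ the score $o+\frac12\max_{i\in S_j}z_i$. The parameter $\theta=\sigma$ earns $P(q(1+\delta)/2)=P(p+h)$.

Condition on the data and the learner's output $\widehat\theta$. On a fresh prompt, the $z_i$ are independent with means
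$$q(1+\delta\widehat\theta_i\mu_i)/2\le q(1+\delta|\mu_i|)/2 .$$
The expected reward is multilinear and nondecreasing in these means. Averaging over the independent $\mu_i$ bounds it by $P(q(1+\delta/2)/2)=P(p)$.

*The rule $\varphi^*$.* Take $q=2(p+2h)$ and $z_i=\mathbf 1\{x_i=-\theta_i\}$. Give stage $j$ the score $1-o-\frac12\max_{i\in S_j}z_i$. The reward is $1-\varphi(o+Y(z)/2)$. The parameter $\sigma$ earns $1-P(q(1-\delta)/2)=1-P(p)$. By the same posterior argument, any learner earns at most $1-P(q(1-\delta/2)/2)=1-P(p+h)$. $\square$

Let $0<p_0<p_1\le\min\{2p_0,1/4\}$. Dividing $[p_0,p_1]$ into steps of length at most $\frac18\min\{p_0,\sqrt{p_0/n}\}$ gives
$$\mathcal R\ge\frac{P(p_1)-P(p_0)}{9\max\{1,\,(p_1-p_0)\sqrt{n/p_0}\}}. \tag{C.2}$$
To estimate the numerator, couple the two vectors by $Z_i^{(k)}=\mathbf 1\{U_i\le p_k\}$ with independent uniform $U_i$. Write $Y_k=Y(Z^{(k)})$. Then $Y_0\le Y_1$ always.

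### C.2 Two window estimates

Assume that $\mathcal A$ is $\kappa$-balanced. Put $\eta=\rho_n^2\ge\lambda$ and $\bar D=\lambda D\ge1$.

**Lemma C.2 (Short windows).** *For $n\ge D$ and $u\in[0,1/2]$,*
$$\mathcal R\ge\frac1{192\kappa}\sqrt{\frac Dn}\,\big(\varphi(u+\lambda/4)-\varphi(u)\big).$$

*Proof.* Call coordinate $i$ heavy if $\lambda_i\ge\lambda/2$. Since $\sum_i\lambda_i=\lambda D$ and $\lambda_i\le\kappa\lambda$, at least $D/(2\kappa)$ coordinates are heavy.

Take $o=u$, $p_0=1/(8D)$, and $p_1=1/(4D)$. Consider the event that $Z^{(0)}=0$ and that $Z^{(1)}$ has exactly one nonzero coordinate, which is heavy. Its probability is at least
$$\frac D{2\kappa}\cdot\frac1{8D}\Big(1-\frac1{4D}\Big)^{D-1}\ge\frac3{64\kappa}.$$
On this event, $Y_0=0$ and $Y_1\ge\lambda/2$. The denominator of (C.2) is at most $9\sqrt{n/D}$, which gives the claim. $\square$

**Lemma C.3 (Hellinger windows).** *For all $n$ and $1024\kappa^2\eta\le u\le1/2$,*
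$$\mathcal R\ge\frac1{192\sqrt\kappa}\min\Big\{1,\sqrt{\frac Dn}\Big\}\big(\varphi(u+\sqrt{\eta u})-\varphi(u)\big).$$

*Proof.* Put $s=\sqrt{\eta u}\le u/(32\kappa)$, and take
$$p_0=\frac u{4\kappa\bar D},\qquad p_1=p_0+\frac{8s}{\bar D}\le2p_0\le\frac1{4\kappa\bar D}.$$
The mean of $Y$ at parameter $p$ is $m(p)=\sum_jw_j(1-(1-p)^{D_j})$. It satisfies $m(p_0)\le p_0\bar D\le u/4$. Since $D_j\le\kappa\bar D$, for $p\le p_1$ we have
$$m'(p)\ge\bar D(1-p\kappa\bar D)\ge3\bar D/4 .$$
Hence $m(p_1)\ge m(p_0)+6s$.

Changing $z_i$ changes $Y$ by at most $\lambda_i$. By the Efron–Stein inequality, for $k=0,1$,
$$\operatorname{Var}Y_k\le p_k\sum_i\lambda_i^2\le2p_0\kappa\lambda\bar D=\lambda u/2\le s^2/2 .$$
By Chebyshev's inequality, with probability at least $3/4$ we have both $Y_0\le m(p_0)+2s$ and $Y_1\ge m(p_0)+4s$.

Choose $o=u-m(p_0)/2-s$, which lies in $[0,1/2]$. On that event, $o+Y_0/2\le u$ and $o+Y_1/2\ge u+s$. Therefore
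$$P(p_1)-P(p_0)\ge\tfrac34\big(\varphi(u+s)-\varphi(u)\big).$$
Finally,
$$(p_1-p_0)\sqrt{n/p_0}=16\sqrt{\kappa\eta n/\bar D}=16\sqrt\kappa\max\{1,\sqrt{n/D}\}.$$
Apply (C.2). $\square$

### C.3 Proof of Theorem 3.1(b,c) and Corollary 3.1

Take $u<v$ with $\arcsin\sqrt v-\arcsin\sqrt u\le\rho_n$. If the interval contains $1/2$, split it there and keep the part with the larger increment of $\varphi$. This loses at most a factor of two.

The reflection $a\mapsto1-a$ preserves the distance and exchanges $\varphi$ with $\varphi^*$. The quantity $\mathcal R$ is the same for both rules. We may therefore assume $v\le1/2$.

Since $\sqrt v\le\sqrt u+\sqrt\eta$, we have $v-u\le2\sqrt{\eta u}+\eta$. There are two cases.

- If $u\ge1024\kappa^2\eta$, then $v-u\le3\sqrt{\eta u}$. At most three windows from Lemma C.3 cover $[u,v]$.
- If $u<1024\kappa^2\eta$ and $n\ge D$, then $\eta=\lambda$ and $v-u\le65\kappa\lambda$. At most $261\kappa$ windows from Lemma C.2 cover $[u,v]$.

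In each case, one window carries at least its proportional share of $\varphi(v)-\varphi(u)$. Taking the supremum over $u,v$ proves the lower bound in (b). Under the restriction in (c), only the first case occurs, which proves (c).

For Corollary 3.1, note that $\mathrm{Reg}_n$ is nonincreasing in $n$. Choose the constant in the range of $\varepsilon$ smaller than the lower constant in (b). Then $\mathrm{Reg}_D>\varepsilon$, so $N_{\mathcal A}(\varepsilon)>D$, and inverting (b) gives the first formula. The same argument applies to $\mathcal S$, for which $\lambda=\kappa=1$ and $\Delta/2\le\omega_\varphi(1)\le\Delta$. $\square$

### C.4 Proof of Theorem 3.2

**Lemma C.4.** *Let $\mathcal A$ and $\varphi$ be arbitrary, and let $n\ge D$. For $\ell>0$, let $m$ be the number of coordinates with $\lambda_i\ge\ell$. If $0\le u<v\le1$ and $v-u\le\ell$, then*
$$\mathrm{Reg}_n(\mathcal A,\varphi)\ge\tfrac19\,|\varphi(v)-\varphi(u)|\sqrt{m/n}.$$

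*Proof.* Assume $m\ge1$ and draw $\sigma$ uniformly. A prompt is $(i,\xi)$, where $i$ is uniform among the $m$ coordinates and $\xi\in\{\pm1\}$ has mean $\delta\sigma_i$. Take $\delta=\sqrt{m/(5n)}$. Set $z_i=\mathbf 1\{\theta_i=\xi\}$ and all other coordinates of $z$ to zero. The stages influenced by $i$ have total weight $\lambda_i$, and all of them emit $z_i$.

Give the other stages constant scores that contribute $\beta=\min\{u,1-\lambda_i\}$ to the average. Both $u-\beta$ and $v-\beta$ lie in $[0,\lambda_i]$. The influenced stages can therefore be scored so that the average is $u$ or $v$, with the larger reward obtained when $z_i=1$.

By (C.1) with $N=n/m$, each $\widehat\theta_i$ differs from $\sigma_i$ with probability at least $1/4$. Each such error costs $\delta|\varphi(v)-\varphi(u)|/m$. Sum over $i$ and use $4\sqrt5<9$. $\square$

For the single agent, Lemma C.4 with $\ell=1$ and Theorem 3.1(a) give $\mathrm{Reg}_n(\mathcal S,\varphi)\asymp\Delta\sqrt{D/n}$ for $n\ge D$. We now consider three cases.

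- *Continuous $\varphi$ and $\lambda\to0$.* By Theorem 3.1(a), the ratio is at most $C\omega_\varphi(\sqrt\lambda)/\Delta$, which tends to zero.
- *Discontinuous $\varphi$.* There is $\gamma>0$ such that arbitrarily close pairs $u,v$ have $|\varphi(u)-\varphi(v)|\ge\gamma$. Take $\ell=\min_i\lambda_i>0$, so that $m=D$. The ratio is at least $c\gamma/\Delta$ for every architecture.
- *$\lambda$ does not tend to zero.* Take $\ell=\lambda/2$. Since $\lambda_i\le1$, we have $m\ge\lambda D/2$. Subdividing an interval whose increment is at least $\Delta/2$ gives a pair at distance at most $\ell$ with increment at least $\lambda\Delta/6$. The ratio is therefore at least $c\lambda^{3/2}$, and it does not tend to zero. $\square$

## D Proof of Proposition 3.4

**The code.** Let $k$ be the largest odd integer at most $K/10$, and let $e=\lceil3\log_2K\rceil$. For large $K$ there is a linear map $E:\mathbb F_2^k\times\mathbb F_2^e\to\mathbb F_2^K$ with two properties:

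- Every nonzero message has an image of weight at least $K/4$.
- For uniform $\zeta$, the coordinates of $E(0,\zeta)$ are uniform and pairwise independent.

Indeed, a uniformly random linear map violates the first property with probability at most $2^{k+e}\exp(-K/8)=o(1)$. The second holds when the $K$ linear forms in $\zeta$ are nonzero and distinct. This fails with probability at most $K^22^{-e}=o(1)$.

**The reward.** Let $\beta(t)=(1-10t)_+^2$. For $y\in\{0,1\}^K$ with mean $\bar y$, define
$$f(y)=\sum_{u,\zeta}\mathrm{Maj}(u)\,\beta\Big(\frac{\mathrm{dist}(y,E(u,\zeta))}K\Big),\qquad g(y)=\frac{100(3\bar y-\bar y^2)+f(y)}{201}.$$
Here $\mathrm{dist}$ is Hamming distance and $\mathrm{Maj}(u)\in\{0,1\}$.

The summands of $f$ have supports at mutual distance at least $K/20$, so $f$ and $g$ take values in $[0,1]$. On $[0,\infty)$ we have $|\beta'|\le20$, and $\beta'$ is $200$-Lipschitz. For large $K$, the first differences of $f$ are therefore at most $20/K$ in absolute value, and its mixed second differences are at most $200/K^2$.

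The quadratic term has first differences in $[100/K,300/K]$ and mixed second differences equal to $-200/K^2$. Hence $g$ is nondecreasing and submodular, and its first differences are at most $2/K$.

**The instance.** Agent $j$ holds $\theta_j\in\mathbb F_2^d$. Let $\theta^l\in\mathbb F_2^K$ collect the $l$-th bits of all agents. Draw independent uniform $\sigma^1,\dots,\sigma^d\in\mathbb F_2^k$, and put $\delta=\sqrt{d/(5n)}$.

A prompt is $(l,\xi,\zeta)$, with $l\in[d]$ and $\zeta\in\mathbb F_2^e$ independent and uniform. The bits of $\sigma^l+\xi$ are independent, and each equals $1$ with probability $(1+\delta)/2$. Agent $j$ emits and scores $r_j=\theta_j^l+E(\xi,\zeta)_j\in\mathbb F_2$.

For every $\theta$, the scores are uniform and pairwise independent. The quadratic term thus has an expectation that does not depend on $\theta$.

Let $E(u^l,\zeta^l)$ be a codeword nearest to $\theta^l$. By linearity, $f(r)\le\mathrm{Maj}(u^l+\xi)$, with equality when $\theta^l$ is a codeword.

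**The bound.** Let $Q(x)$ be the expected majority of $k$ independent bits with mean $(1+x)/2$. Then
$$Q'(x)=\frac k2\binom{k-1}{(k-1)/2}\Big(\frac{1-x^2}4\Big)^{(k-1)/2}.$$
So $Q$ is increasing and concave on $[0,1]$, and $Q'(x)\ge c\sqrt k$ when $kx^2\le1/5$.

The choice $\theta^l=E(\sigma^l,0)$ gives $\mathbb Ef=Q(\delta)$. For an arbitrary learner, condition on the training indices, and let $N_l$ be the number equal to $l$. The posterior argument of Lemma C.1, with (C.1), bounds the expected value of $\mathrm{Maj}(u^l+\xi)$ by
$$Q\big(\delta\min\{1,\delta\sqrt{1.1N_l}\}\big).$$
Since $\mathbb EN_l=n/d$, Jensen's inequality bounds its average by $Q(\delta/2)$.

For $n\ge Kd$ we have $k\delta^2\le1/5$. The regret is therefore at least
$$\frac{Q(\delta)-Q(\delta/2)}{201}\ge c\sqrt k\,\delta\ge c'\sqrt{\frac{Kd}n}.\qquad\square$$
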